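# Cubes and Cliques: A Short Proof that Centrality Marking and Centrality Encodings Are Incomparable

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-walk counts can strengthen a graph neural network in two ways: as input features, or as a score for choosing which nodes a Subgraph GNN marks. Southern et al. (2025) proved that neither use subsumes the other. Their proof relies on a cospectrality fact from a computer enumeration of 12-node graphs, and on an induction over powers of adjacency matrices. We give a self-contained proof that needs neither. One direction compares a cube with a tetrahedron, where a single trace determines both the encodings and the centrality ranking. The other uses a clique to attract all the marks. The proof covers every number of marks and every tie-breaking rule, using simple graphs without node attributes.

## 1 Introduction

Message Passing Neural Networks (MPNNs) separate no more graphs than the 1-WL test (Xu et al., 2019; Morris et al., 2019). Structural encodings and node marking are two standard remedies. The HyMN architecture of Southern et al. (2025) derives both from closed walks. It supplies the walk counts as Centrality-based Structural Encodings (CSEs), and it marks the $k$ nodes of highest Subgraph Centrality.

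The main theoretical result behind this design is that each ingredient separates graphs that the other cannot. Southern et al. state the two directions for $k=1$ as their Theorems 4.1 and 4.2, and for general $k$ in their appendix.

For the first direction, they take the graphs Qt15 and Qt19 from the atlas of Read and Wilson (1998). The essential fact, that these graphs are cospectral, is cited from the enumeration of Brouwer and Spence (2009). For the second, they attach a looped hub to a hexagon and to two triangles. They show that the hub is most central by an induction on three simultaneous inequalities, and then pass to $k$ disjoint copies.

**Our approach.** We choose graphs for which the required facts follow directly from the construction. Our **contributions** are:

1. A proof of the first direction that uses no catalogue, computation or eigenvalues. It rests on the fact that the faces of a cube and the edges of a tetrahedron both form three opposite pairs.
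2. A one-paragraph proof of the second direction for all $k$ at once. The induction on walk counts is replaced by the fact that a short cycle is a subgraph of a large clique.

## 2 Related Work

**Walk counts and node marking.** Rattan and Seppelt (2023) showed that running 1-WL with each node marked in turn determines many spectral invariants. Arvind et al. (2024) characterized a hierarchy of such invariants by walk counts. Their harder separations use computer-found colourings of strongly regular graphs. Zhang et al. (2024) placed spectral invariant GNNs relative to the Subgraph GNN hierarchy of Zhang et al. (2023). These comparisons concern the full bag of marked graphs, whereas here one must also control which nodes a centrality ranking selects.

**Cospectral constructions.** The ingredients of our first pair are classical, and we do not claim that the graphs are new. The pair is related by Godsil–McKay switching (Godsil and McKay, 1982) on four alternate corners of the cube. The corner–edge incidence graph of the tetrahedron is the degree-three gadget of Cai, Fürer and Immerman (1992). The underlying count is Bernstein's example of three bits that are independent pairwise but not jointly. Designs of this kind are studied by van Dam and Spence (2005). Our proof does not invoke any of these results.

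**Uninformative marks.** The hexagon and two triangles are the standard pair that 1-WL fails to separate. The idea of adding central nodes to draw the marks away from this pair is due to Southern et al. (2025). We simplify its implementation.

## 3 Problem Setting

Graphs are finite, simple and undirected. They have constant node features unless stated otherwise. We write $A$ for the adjacency matrix and $N(v)$ for the set of neighbours of $v$.

**Encodings and sampling.** The CSE of order $K$ and the Subgraph Centrality (Estrada and Rodríguez-Velázquez, 2005) of a node $v$ are

$$
C_v=\left[\frac{(A^\ell)_{vv}}{\ell!}\right]_{\ell=0}^{K},
\qquad
c_v=\sum_{\ell\ge 0}\frac{(A^\ell)_{vv}}{\ell!}.
$$

The *top-$k$ policy* selects $k$ nodes with the largest $c_v$, or all nodes if there are fewer than $k$. Ties are broken arbitrarily. For each selected node, the *bag* contains a copy of the graph with a one-hot mark on that node. It may also contain an unmarked copy.

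**MPNNs.** An MPNN applies layers of the form

$$
h_v\leftarrow\phi\Big(h_v,\ \{\!\{h_u:u\in N(v)\}\!\},\ \{\!\{h_u:u\in V\}\!\}\Big)
\tag{1}
$$

and outputs a function of the multiset of final states. It is *CSE-enhanced* if its input at $v$ is $C_v$. Our negative statements allow arbitrary functions $\phi$. Our separating networks use only sums, affine maps and ReLU, and ignore the third argument.

**Subgraph GNNs.** A *DS-Subgraph GNN* runs one MPNN on each member of the bag and pools the results (Bevilacqua et al., 2022). General Subgraph GNNs also exchange information between members. To cover these, we allow a *Subgraph GNN* to be any network (1) whose input at $v$ is the vector of its $k$ mark bits.

The usual architectures take this form once we concatenate the mark bits of $v$ with its states in all members of the bag. Pooling across subgraphs uses the first argument of (1), and message passing uses the second. Pooling over nodes, or reading the state of a marked node, uses the third. Aggregating over subgraphs with adjacent marks needs one preliminary layer, in which each node records its neighbours' marks. Thus all the operations of Zhang et al. (2023), restricted to the sampled bag, are included.

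## 4 Expressivity of Sampled Marks and CSEs

We state the two directions below. Their complete proofs are in Appendix A.

**Sampled marks can detect what CSEs miss.**

**Theorem 4.1.** *There are graphs $G,G'$ on which every CSE-enhanced MPNN, of any order, gives equal outputs, but which a DS-Subgraph GNN without CSEs separates under the top-$k$ policy, for every $k\ge1$.*

The graphs are connected incidence graphs of a cube and a tetrahedron, with some nodes duplicated. In one graph, each most central node shares its neighbourhood with another node. In the other graph, none does. A mark reveals this after two layers.

**CSEs can detect what sampled marks miss.**

**Theorem 4.2.** *For every $k\ge1$ there are graphs $G,G'$ on which every Subgraph GNN with the top-$k$ policy gives equal outputs, but which a CSE-enhanced MPNN separates, for every order $K\ge3$.*

Here all marks land in a component common to the two graphs. The condition $K\ge3$ is necessary, since lower orders encode only the degree.

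Both proofs compare walk counts one length at a time. They therefore also apply when $c_v$ is truncated at any order of at least two, as in the HyMN algorithm.

## 5 Conclusions

The incomparability of centrality marking and centrality encodings follows from counting common neighbours, the identity $\operatorname{tr}(XY)=\operatorname{tr}(YX)$, and the fact that adding edges cannot destroy walks.

**Limitations and future work.** Our first pair is easier to verify than the original one, but it has 20 nodes per graph rather than 12. We have not determined the smallest possible pair.

## A Claims and Proofs

We first record the standard reason why message passing fails to separate two graphs.

**Lemma A.1 (folklore).** *Assign types to the nodes of $G$ and $G'$ so that each type occurs equally often in the two graphs. Suppose that any two nodes of the same type, from either graph, have the same input and the same multiset of neighbour types. Then every network (1) gives equal outputs on $G$ and $G'$.*

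*Proof.* If states depend only on type, so do all three arguments of (1), and hence so do the next states. The final multisets of states therefore agree. ∎

### A.1 Proof of Theorem 4.1

Both graphs have 8 *corner nodes* and 12 *side nodes*:

| | Corner nodes | Side nodes |
|---|---|---|
| $G$ | one for each corner of a cube | two for each face of the cube |
| $G'$ | two for each corner of a tetrahedron | two for each edge of the tetrahedron |

Join a corner node to a side node when the corner lies on that face or edge. In both graphs, corner nodes have degree 6 and side nodes have degree 4.

**Step 1: The encodings agree.** In either graph, two side nodes have 4, 0 or 2 common neighbours, according as their faces or edges are equal, opposite or neither. The faces of the cube form three opposite pairs, as do the edges of the tetrahedron. Matching these pairs, the $8\times12$ incidence matrices $B,B'$ of the two graphs satisfy

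$$
B^\top B=B'^\top B'=:Q.
$$

For $m\ge1$, the diagonal blocks of $A^{2m}$ in $G$ are $(BB^\top)^m$ and $(B^\top B)^m$. Both have trace $\operatorname{tr}Q^m>0$, and the same holds in $G'$. Each block has constant diagonal, because symmetries of the solid and swaps of duplicate nodes act transitively on each kind of node. Hence, in both graphs,

$$
(A^{2m})_{vv}=
\begin{cases}
\operatorname{tr}(Q^m)/8 & \text{if $v$ is a corner node},\\
\operatorname{tr}(Q^m)/12 & \text{if $v$ is a side node}.
\end{cases}
\tag{2}
$$

The graphs are bipartite, so there are no closed walks of odd length. Lemma A.1, with the types "corner" and "side", now shows that no CSE-enhanced MPNN separates them.

**Step 2: The marks separate.** By (2), corner nodes are strictly more central than side nodes. The top-$k$ policy therefore selects exactly $r=\min(k,8)$ corner nodes.

When $v$ is marked, two rounds of summing over neighbours turn the mark into the value $|N(u)\cap N(v)|$ at each node $u$. A DS-Subgraph GNN can thus output

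$$
\sum_{v\text{ selected}}\ \sum_{u}\operatorname{ReLU}\big(|N(u)\cap N(v)|-5\big),
$$

with an unmarked copy contributing zero. A summand is 1 if $u$ and $v$ share six neighbours, that is, if they represent the same corner of the solid. Otherwise it is 0. The output is therefore $r$ on $G$ and $2r$ on $G'$. ∎

### A.2 Proof of Theorem 4.2

Let $G$ be the disjoint union of a $(k+5)$-clique and a hexagon. Let $G'$ be the disjoint union of a $(k+5)$-clique and two triangles.

Each of these cycles embeds in the clique, with any chosen cycle node sent to any chosen clique node. So a clique node has at least as many closed walks of every length as a cycle node, and strictly more of length two. All $k$ marks therefore fall in the clique. In each graph, number the clique nodes $1,\dots,k+5$ so that the $i$-th mark is on node $i$. Give clique node $i$ type $i$, and give the six cycle nodes type 0. By Lemma A.1, no Subgraph GNN separates the graphs. However, summing the CSE entry $(A^3)_{vv}/3!$ over all nodes counts triangles, and $G'$ has two more than $G$. ∎

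### A.3 Two Variants

Neither remark is needed for the theorems.

**Connected graphs in Theorem 4.2.** Instead of the disjoint clique, take a $k$-clique and join all of it to the six cycle nodes. For $k=1$, this is the pair of Southern et al. without the loop.

Put $P=A+I$, so that the untruncated centrality is $c_v=e^{-1}(e^P)_{vv}$, and let $p_v$ be column $v$ of $P$. Then $(P^\ell)_{vv}$ equals 1 for $\ell\le1$ and $p_v^\top P^{\ell-2}p_v$ for $\ell\ge2$. For a clique node, $p_v$ is the all-ones vector. For a cycle node, it is a 0/1 vector with three zeros. Since $P$ is entrywise nonnegative, clique nodes attain the maximum for every $\ell$, and they exceed cycle nodes at $\ell=2$. The marks again fall in the clique, and the rest of the proof is unchanged.

**Node features in Theorem 4.1.** If one binary node feature is allowed, as it is in the setting of Southern et al., no walks need to be counted. Let both graphs be the toroidal grid on $\mathbb Z_4\times\mathbb Z_6$. Give node $(i,j)$ the feature $i\bmod2$ in $G$ and $j\bmod2$ in $G'$.

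All CSEs coincide, since the underlying graph is the same and is vertex-transitive. Each feature value occurs 12 times, and each node has two neighbours of each value, so Lemma A.1 applies with the features as types. Now spread a mark for three rounds along edges whose ends have equal features. Wherever the mark starts, it reaches six nodes in $G$ and four in $G'$.
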